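# A Dimension-Free Theory of Mode Connectivity: Debiased Dropout, Compression, and Contractible Sublevel Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman and Bruna proved that loss barriers in one-hidden-layer networks vanish as the width grows, and asked for a multilayer version. We prove one at every fixed depth for networks with bounded operator norms. Beyond a width that depends only on the activation, the depth, the norm bound and $\varepsilon$, any two such networks are joined by a path with barrier at most $\varepsilon$. The threshold is independent of the input dimension, the sample size and the data distribution. Each nonempty sublevel set of this class even contracts to a point while the loss rises by at most $\varepsilon$. Bounded Lipschitz activations need no further assumption, and ReLU needs a bounded average fourth moment of the activations. The main step is a compression theorem: every layer can be narrowed by any constant factor at the same depth.

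## 1 Introduction

Independently trained deep networks can usually be joined by a simple curve of low loss [1, 2]. Width is the customary explanation. Freeman and Bruna [3] justified it for ReLU networks with one hidden layer of width $m$ and inputs in $\mathbb R^d$, obtaining a barrier of order $m^{-1/d}$. They left the multilayer case open. Later theorems for deep networks let the width grow with the data, restrict how the weights were produced, or assume that the endpoints tolerate dropout.

We consider all networks whose hidden layers have bounded operator norm. This is the scale of Gaussian initialization and of the spectral condition for feature learning [4]. Here a pre-activation is typically a sum of $m$ terms of size $m^{-1/2}$. Dropping half of them changes it by a constant amount, and the next nonlinearity turns that noise into a bias that width does not remove.

We show that the bias can be cancelled at every dropout rate without adding layers. A first subsample gives a rough value for each pre-activation. Much sparser subsamples then estimate a Taylor correction around that value. This yields a narrow network computing almost the same function, which can hold the output in place while the other weights move.

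Our contributions are: (1) a method for debiasing dropout at any rate and depth; (2) compression from width $m$ to width $o(m)$, uniformly over data distributions; (3) vanishing barriers and approximate contractibility of sublevel sets; and (4) a lower bound showing that compression to a width independent of $m$ is impossible.

## 2 Related Work

For one hidden layer, the analysis of [3] was followed by work on spurious valleys [5] and on barrier rates derived from approximation rates [6]. Zhang et al. [7] prove connectivity for such networks under operator norm constraints, at a width that depends on the training set.

For deep networks, Nguyen [8] connects sublevel sets when a layer is at least as wide as the sample size. Nguyen, Bréchet and Mondelli [9] weaken this to conditions on the learned features or to smaller sample-dependent widths. Shevchenko and Mondelli [10] treat SGD solutions in the mean-field scaling. Ferbach et al. [11] obtain linear connectivity under distributional assumptions on the neurons.

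The closest work is that of Kuditipudi et al. [12], who connect deep networks that are assumed stable under dropout or noise. They also route paths through a narrow network of low loss, assuming that one exists. Our path follows their construction and that of [3]. What we add is a proof that the narrow network exists.

Sampling gives narrow approximations when a path norm is bounded [13], but path norms in our class can grow polynomially with $m$. Daniely and Granot [14] estimate smooth activations by multiplying independent estimates inside a Taylor series, and we use this device. Sublinear sampling of related multilinear forms appears in the simulation of quantum query algorithms [15]. Our notation for programs is modeled on [16], and our lower bound adapts the shattering idea of [17].

To our knowledge, no earlier result gives vanishing barriers for this class of deep networks at a width independent of the data.

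## 3 Preliminaries and Conceptual Framework

### 3.1 Networks and Regularity

Fix an activation $\sigma$. It is either ReLU or a nonconstant 1-Lipschitz function with $|\sigma|\le1$, such as $\tanh$. All constants may depend on $\sigma$. We write $|\cdot|$ for the Euclidean norm. A network $\theta$ with $L$ hidden layers of width $m$ computes

$$h^0=x,\qquad h^l=\sigma(W_lh^{l-1}+b_l)\quad(1\le l\le L),\qquad f_\theta(x)=Qh^L .$$

The input and output dimensions are arbitrary. Let $\mathcal D$ be the law of $x$, which may be an empirical distribution, and put $\|f\|_{\mathcal D}^2=\mathbb E|f(x)|^2$. For $B\ge1$, let $\Theta_B$ be the set of networks satisfying

$$\|W_l\|_{\rm op}\le B,\quad |b_l|\le B\sqrt m\quad(2\le l\le L),\qquad \|Q\|_F\le B/\sqrt m, \tag{1}$$

$$\frac1m\sum_{j}\mathbb E\,h^l_j(x)^4\le B^4\quad(1\le l\le L). \tag{2}$$

For bounded $\sigma$, condition (2) is automatic and the first layer is unrestricted.

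### 3.2 Programs and Their Cost

Programs describe randomized computations on the output $u\in[-1,1]^m$ of a layer. The *seeds* $g^1,g^2,\dots$ are independent $N(0,I_m)$ vectors. Scalar functions act on vectors coordinatewise.

- A program of depth $0$ is $\rho(g^{a_1},\dots,g^{a_k})\odot u$. The *mask* $\rho$ is bounded and Lipschitz, and may be constant.
- An *affine form* of depth $l$ is a finite linear combination of terms $WX$ and $b$. Here $X$ is a program of depth $l$, and $W,b$ are matrix and bias symbols.
- A program of depth $l+1$ is $\phi(Z_1,\dots,Z_k)$, with $\phi$ bounded and Lipschitz and each $Z_i$ an affine form of depth $l$.

A program is a finite formula, viewed as a tree, and does not depend on $m$. An *instance* specifies $m$, $u$, and values of the symbols with $\|W\|_{\rm op}\le1$ and $|b|\le\sqrt m$. For random vectors define

$$\|X\|_p=\Big(\frac1m\sum_j\mathbb E|X_j|^p\Big)^{1/p},\qquad \|X\|_*=\sup_{\text{instances}}\|X\|_2 .$$

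By induction on depth, each program has a constant $K$ such that, in every instance, its coordinates are bounded by $K$ and it is a $K$-Lipschitz function of its seeds.

The *cost* of a collection of programs is the probability that at least one of their masks is nonzero at a given coordinate. Cost is subadditive. A program of cost $\delta$ reads, in expectation, at most $\delta m$ coordinates of $u$. A *copy* of a program is obtained by renaming its seeds injectively, and has the same law and cost.

### 3.3 Anchors

Call $\phi$ *smooth* if $\|\partial^\alpha\phi\|_\infty\le C\Omega^{|\alpha|}$ for some $C,\Omega$ and all multi-indices $\alpha$. Every bounded Lipschitz function is a uniform limit of smooth ones. To see this, convolve with rescalings of a Schwartz kernel of integral one whose Fourier transform has compact support, and apply Bernstein's inequality.

*Anchored* programs are programs with a marked decomposition. Every program of depth $0$ is anchored and has no anchors. An anchored program of depth $l+1$ has the form

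$$\phi(A+\Delta)=\phi(A_1+\Delta_1,\dots,A_k+\Delta_k),$$

where:

- $\phi$ is smooth;
- each *anchor* $A_i$ is an arbitrary affine form of depth $l$;
- each *correction* $\Delta_i$ is a finite linear combination of terms $W(T-T')$, with $T$ anchored of depth $l$ and $T'$ a copy of $T$.

The *anchor cost* is the cost of the collection of all anchors, at all depths. Corrections are not charged. They have mean zero in every instance.

### 3.4 Tempered Families

A family of random vectors is *tempered* if for every $q>0$ there is a $C_q$ with the following property. For every member $X$ and every $R\ge1$, some $R$-Lipschitz function $Y$ of the seeds, with coordinates in $[-R,R]$, satisfies $\|X-Y\|_2\le C_qR^{-q}$.

The values of a fixed program, over all instances, form a tempered family.

## 4 Theoretical Results

### Lemma 1: Moment Control

Let $X$ and $X'$ range over tempered families with a common index set.

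(a) For every finite $p$, $\|X\|_p$ is uniformly bounded.

(b) Fixed linear combinations of $X$ and $X'$ are tempered. So are $X\odot X'$ and $W(X-\mathbb EX)$ for $\|W\|_{\rm op}\le1$.

(c) $\|X\odot X'\|_2\le C\|X'\|_2^{1/2}$, with $C$ depending only on the families.

(d) For an anchored program $\phi(A+\Delta)$, put

$$P_D=\sum_{|\alpha|\le D}\partial^\alpha\phi(A)\,\frac{\Delta^\alpha}{\alpha!}. \tag{3}$$

The family of the $P_D$, over all $D$ and all instances, is tempered. Moreover, $\|P_D-\phi(A+\Delta)\|_*\to0$ as $D\to\infty$.

*See Appendix A.1 for the proof.*

**Interpretation:** A matrix of norm one can focus a small bias onto a few coordinates, where a polynomial would magnify it. Centered Lipschitz fluctuations cannot be focused in this way. This is why corrections are differences of identically distributed terms.

### Lemma 2: Corrections Are Cheap to Estimate

Let $T$ be an anchored program with seed set $G$ and anchor cost at most $\delta>0$. For every $\varepsilon>0$ there is a program $\widehat T$ of the same depth and cost at most $2\delta$ such that $\|\mathbb E[\widehat T\mid G]-T\|_*\le\varepsilon$.

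*See Appendix A.2 for the proof.*

**Interpretation:** The anchors determine the Taylor degrees. Once these are fixed, the remaining samples can be made as sparse as we like.

### Theorem 1: Debiased Dropout at Every Rate

For every program $X$ with seed set $G$, and all $\varepsilon,\delta>0$, there is a program $\widehat X$ of the same depth and cost at most $\delta$ such that

$$\|\mathbb E[\widehat X\mid G]-X\|_*\le\varepsilon .$$

*See Appendix A.3 for the proof.*

**Interpretation:** A single formula works for all widths, weights and inputs. Its individual units are very noisy, but the readout averages this noise away.

### Theorem 2: Compression to Sublinear Width

For all $L,B,\varepsilon,\delta$ there are $m_0$ and $C$ such that the following holds for every $m\ge m_0$, all input and output dimensions, and every $\mathcal D$. For each $\theta\in\Theta_B$ there is a network $\theta^\sharp$ with the same depth and activation, at most $\delta m$ units in each hidden layer, and

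$$\|f_{\theta^\sharp}-f_\theta\|_{\mathcal D}\le\varepsilon .$$

It satisfies (1) with $C$ in place of $B$.

*See Appendix A.4 for the proof.*

**Interpretation:** At fixed depth and accuracy, a wide network with bounded operator norms needs only a vanishing fraction of its width, whatever data it was trained on.

### Theorem 3: Contraction to a Single Network

For all $L,B,\varepsilon$ there are $m_0$ and $C$ such that the following holds for every $m\ge m_0$, all input and output dimensions, and every $\mathcal D$. For each $\theta^*\in\Theta_B$ there is a continuous map $H$ from $\Theta_B\times[0,1]$ to networks of width $m$ such that:

1. $H(\theta,0)=\theta$, and $H(\theta,1)$ does not depend on $\theta$.
2. Each path $H(\theta,\cdot)$ consists of four line segments and satisfies (1) with $C$ in place of $B$.
3. For a fixed nondecreasing function $\lambda$ with $\lambda(0)=0$ and $\lambda(1)=1$,

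$$\big\|f_{H(\theta,t)}-(1-\lambda(t))f_\theta-\lambda(t)f_{\theta^*}\big\|_{\mathcal D}\le\varepsilon .$$

*See Appendix A.5 for the proof.*

**Interpretation:** Straight lines between functions can be followed approximately in parameter space, continuously in the starting point. The construction uses neither the labels nor the loss.

#### Corollary 3.1: Vanishing Barriers

Let $\mathcal R(\theta)=\mathbb E\,\ell(f_\theta(x),y)$, with $\ell\ge0$ convex and 1-Lipschitz in its first argument. Alternatively, let $\mathcal R$ be the root mean squared error. For $m\ge m_0$:

(a) Any $\theta,\theta'\in\Theta_B$ are joined by a path of eight line segments on which $\mathcal R\le\max\{\mathcal R(\theta),\mathcal R(\theta')\}+\varepsilon$.

(b) Every nonempty set $\{\theta\in\Theta_B:\mathcal R(\theta)\le r\}$ is contractible inside $\{\theta:\mathcal R(\theta)\le r+\varepsilon\}$.

*See Appendix A.6 for the proof.*

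**Interpretation:** Part (a) is the multilayer counterpart of the theorem in [3], with no dependence on $d$. It covers cross-entropy after rescaling. Part (b) also allows loops and higher-dimensional spheres of solutions to be filled in.

### Theorem 4: No Compression to Constant Width

Take ReLU and $L=2$. For infinitely many $m$ there are $\mathcal D$ and $\theta\in\Theta_2$ such that every ReLU network with two hidden layers within $1/4$ of $f_\theta$ in $\|\cdot\|_{\mathcal D}$ has width $\Omega(\sqrt m/\log m)$.

*See Appendix A.7 for the proof.*

**Interpretation:** Sampling arguments whose output width depends only on $B$ and $\varepsilon$ cannot prove Theorem 2.

## 5 Conclusion

At any fixed depth, sufficient width makes the networks in $\Theta_B$ mode connected up to an arbitrarily small barrier, uniformly over the data. They have a form of redundancy that becomes usable once the bias of dropout is corrected.

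The main remaining question is the true rate at which barriers decay. It would also be useful to remove condition (2) for ReLU and to treat attention layers.

## 6 Limitations

The results are asymptotic. We do not compute $m_0$ or $C$, and the nested inductions make them far too large for practical use. Paths remain in a norm ball of width-independent radius, but may leave $\Theta_B$.

Unlike [3], we bound the norms of the endpoints instead of adding a penalty to the loss. With ordinary weight decay, the multilayer statement is false. Take a bias-free ReLU network with $L\ge2$, the single example $x=y=1$, absolute loss, and penalty $\kappa|\theta|^2$ with $0<\kappa<1/(L+1)$. The zero network has objective $1$, and a single chain of unit weights has a smaller one. They are separated by the sphere $|\theta|=\kappa/2$. There $|f_\theta(1)|\le|\theta|^3$, so the objective is at least $1+\kappa^3/8$ at every width.

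## A Appendix

We use two standard facts [18]. A real $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies

$$\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2K^2)},\qquad \operatorname{Var}F\le K^2. \tag{4}$$

To *clip at $R$* means to project each coordinate onto $[-R,R]$.

### A.1 Derivation of Lemma 1

In the definition of temperedness, it suffices to find approximants whose Lipschitz and coordinate bounds are $KR^a$, for fixed $K\ge1$ and $a>0$. Indeed, for a required bound $R'\ge K$, take $R=(R'/K)^{1/a}$. For $R'<K$, take $Y=0$ and use $\|X\|_2\le K+C_1$.

**(a)** Let $J$ be a uniform coordinate. Then

$$\Pr(|X_J|>2R)\le\Pr(|X_J-Y_J|>R)\le C_q^2R^{-2q-2}.$$

Since $q$ is arbitrary, all moments are uniformly bounded.

**(c)** Hölder's inequality gives

$$\|X\odot X'\|_2\le\|X\|_6\|X'\|_3\le\|X\|_6\|X'\|_6^{1/2}\|X'\|_2^{1/2}. \tag{5}$$

Now apply (a).

**(b)** Linear combinations are immediate. Let $Y,Y'$ be approximants at level $R$. Their product is bounded by $R^2$ and is $2R^2$-Lipschitz. By (5) and $\|X'-Y'\|_6=O(R)$,

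$$\|X\odot X'-Y\odot Y'\|_2\le\|X\odot(X'-Y')\|_2+R\|X-Y\|_2=O\big(R^{(1-q)/2}+R^{1-q}\big).$$

So products are tempered.

Next, $U=W(Y-\mathbb EY)$ is centered and $R$-Lipschitz, and $\|W(X-\mathbb EX)-U\|_2\le\|X-Y\|_2$. By (4), $\mathbb EU_j^4=O(R^4)$ and $\Pr(|U_j|>R^2)\le2e^{-R^2/2}$ for every $j$. By Cauchy–Schwarz, clipping $U$ at $R^2$ changes it by $O(R\,e^{-R^2/8})$ in $\|\cdot\|_2$. The clipped vector is the required approximant.

**(d)** The tuples $A$ and $\Delta$ are $K$-Lipschitz in the seeds, uniformly over instances, and $\mathbb E\Delta=0$. Put $\tau=\Omega\sum_i|\Delta_i|$, with absolute values taken coordinatewise. By (4), $\mathbb Ee^{4\tau_j}$ is uniformly bounded. Taylor's theorem gives, coordinatewise,

$$|P_D-\phi(A+\Delta)|\le C\frac{\tau^{D+1}}{(D+1)!}\le C2^{-D}e^{2\tau}.$$

This proves convergence.

As a scalar function of $(A,\Delta)$, the expression (3) and its first partial derivatives are bounded by $C(1+\Omega)e^\tau$, for every $D$. Let $Y$ be (3) with each $\Delta_i$ clipped at $\log R$. Its Lipschitz and coordinate bounds are $O(R^{k\Omega})$, uniformly in $D$.

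A given coordinate of $Y$ differs from that of $P_D$ with probability at most $2k\exp(-\log^2R/(2K^2))$, and by at most $2Ce^{\tau_j}$. Cauchy–Schwarz gives $\|P_D-Y\|_2=O(R^{-q})$ for every $q$. ∎

### A.2 Derivation of Lemma 2

Call a nonlinearity or a depth-$0$ leaf of $T$ *free* if it does not lie inside an anchor. Anchors are never changed in this proof.

**Step 1: Replace free nonlinearities by polynomials.** Work from the greatest depth down to depth $1$. At depth $j$, replace every free node $\phi(A+\Delta)$ by (3), using one degree $D$ for the whole depth. Copies are treated alike, so every correction keeps mean zero.

We claim that the resulting change in the output tends to zero in $\|\cdot\|_*$ as $D\to\infty$. Nodes below depth $j$ have not yet been altered. By Lemma 1(d), the new nodes at depth $j$ are therefore tempered jointly over $D$ and instances, and they converge to the old nodes.

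Both properties pass upward, one depth at a time. For a correction term, $\mathbb ET_1=\mathbb ET_1'$ gives

$$W(T_1-T_1')=W(T_1-\mathbb ET_1)-W(T_1'-\mathbb ET_1'). \tag{6}$$

This is tempered by Lemma 1(b), and it converges because $\|W\|_{\rm op}\le1$. A free node above depth $j$ is a fixed polynomial in its corrections and in the unchanged programs $\partial^\alpha\phi(A)$. It is tempered by Lemma 1(b) and converges by Lemma 1(c). This proves the claim.

Choosing the degrees successively gives a formula $P$ with $\|P-T\|_*\le\varepsilon/2$.

**Step 2: Estimate the factors independently.** For $\eta\in(0,1)$, choose a bounded Lipschitz $\xi:\mathbb R\to\mathbb R$ with $\mathbb E\xi(g)=1$ and $\Pr(\xi(g)\ne0)\le\eta$ for $g\sim N(0,1)$.

Throughout $P$, write every monomial $\Delta^\alpha$ as a product of separate occurrences of its factors, so that $P$ is a tree. Let $N$ be its number of free leaves. Multiply each free leaf by $\xi(g^a)$, using a different new seed for each one. Call the result $\widehat P$.

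Given $G$, distinct factors in a monomial are independent, and the anchors are fixed. By induction on depth, the conditional mean of each free node and each correction equals its value in $P$. In particular, $\mathbb E[\widehat P\mid G]=P$.

The two sides of each correction term still have equal unconditional means. Hence (6) and Lemma 1(b) show, again by induction, that all free nodes and corrections of $\widehat P$ are tempered.

Repeated anchors use the same seeds and add no cost. The masks of $\widehat P$ thus have cost at most $\delta+N\eta$. As $N$ does not depend on $\eta$, we may take $N\eta\le\delta$.

**Step 3: Restore boundedness.** Again work from the greatest depth downward. At depth $j$, clip every correction factor at a level $R_j$. Each free node at this depth becomes a bounded Lipschitz function of its anchors and factors.

The nodes below are still those of $\widehat P$, so the factors have uniformly bounded moments of all orders. By Hölder's inequality, the change at depth $j$ tends to zero in $\|\cdot\|_*$ as $R_j\to\infty$. The nodes above are already Lipschitz, with constants independent of $R_j$. So the change in the output also tends to zero.

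Choosing the levels successively gives a program $\widehat T$ of the original depth with $\|\widehat T-\widehat P\|_*\le\varepsilon/2$. Its masks are those of $\widehat P$. Conditional expectation contracts $L^2$, which proves the lemma. ∎

### A.3 Derivation of Theorem 1

Let $(E_l)$ be the theorem for depth $l$. Let $(A_l)$ be the following statement:

> For every program $X$ of depth $l$ and all $\varepsilon,\delta>0$, some anchored $T$ of depth $l$ and anchor cost at most $\delta$ satisfies $\|T-X\|_*\le\varepsilon$.

Statement $(A_0)$ holds with $T=X$.

**$(A_l)$ implies $(E_l)$.** Choose $T$ with error $\varepsilon/2$ and anchor cost $\delta/2$. Apply Lemma 2 with error $\varepsilon/2$, taking the new seeds outside those of $X$ and $T$. Given the seeds of both $X$ and $T$, the conditional mean of $\widehat T$ is within $\varepsilon$ of $X$. Taking the conditional expectation given the seeds of $X$ preserves this bound.

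**$(A_l)$ and $(E_l)$ imply $(A_{l+1})$.** Consider $\phi(Z_1,\dots,Z_k)$ of depth $l+1$. By uniform approximation we may assume that $\phi$ is smooth. Put all bias terms into the anchors.

The function $\phi$ is Lipschitz, and the $Z_i$ contain finitely many terms $WX$. It therefore suffices to approximate one such term within $4\varepsilon$ by a sum $A+\Delta$ of total anchor cost at most $\delta$, for arbitrary $\varepsilon,\delta>0$.

Let $G$ be the seed set of $X$. Make the following choices in order.

1. By $(E_l)$, choose $\widehat X$ of cost at most $\delta/2$ such that $\overline X=\mathbb E[\widehat X\mid G]$ satisfies $\|\overline X-X\|_*\le\varepsilon$.
2. Let $K\ge1$ bound the coordinates of $\widehat X$, and put $n=\lceil K^2/\varepsilon^2\rceil$.
3. By $(A_l)$ applied to $\widehat X$, choose an anchored $S$ of anchor cost at most $\delta/(2n)$ with $\|S-\widehat X\|_*\le\varepsilon$.

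Form $n$ copies $(\widehat X^r,S^r)$ of the pair $(\widehat X,S)$. They keep the seeds in $G$ and use disjoint new sets for all other seeds. Define

$$A=W\widehat X^1,\qquad \Delta=\frac1n\sum_{r=1}^nW(S^r-S^1).$$

This $\Delta$ is a valid correction. The anchor $A$ and the anchors within the $S^r$ have total cost at most $\delta/2+n\cdot\delta/(2n)=\delta$.

The error $A+\Delta-WX$ equals $W$ applied to

$$(\widehat X^1-S^1)+\frac1n\sum_r(S^r-\widehat X^r)+\Big(\frac1n\sum_r\widehat X^r-\overline X\Big)+(\overline X-X).$$

The first, second and fourth terms have $\|\cdot\|_*$ at most $\varepsilon$ by construction. The $\widehat X^r$ are independent and identically distributed given $G$, so the third term has norm at most $K/\sqrt n\le\varepsilon$. ∎

### A.4 Derivation of Theorem 2

Let $s:\mathbb R\to[-1,1]$ be Lipschitz and nonconstant. A *head* of depth $l\ge0$ and size $(m,B)$ is a map

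$$F(u)=Qv^l,\qquad v^0=u,\qquad v^i=s(W_iv^{i-1}+b_i).$$

All $v^i$ have dimension at most $m$, and $\|W_i\|_{\rm op}\le B$, $|b_i|\le B\sqrt m$, $\|Q\|_F\le B/\sqrt m$.

**Step 1: Uniform ridge approximation.** Hornik [19, Theorem 1] proved that, for bounded nonconstant $s$, the finite sums $\psi(z)=\sum_ic_is(\langle w_i,z\rangle+t_i)$ are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^k$.

Fix a bounded continuous $\phi$ and $M,\gamma>0$. The probability measures with second moment at most $M$ form a weakly compact set. For each $\psi$, the condition $\int|\phi-\psi|^2d\mu<\gamma^2$ is weakly open. Hence there is a finite list of ridge sums, depending only on $s,\phi,M,\gamma$, that contains a $\gamma$-approximation to $\phi$ for every such $\mu$.

**Step 2: Subsampling the input of a head.** We prove the following claim.

> For all $l,B,\varepsilon,\delta$ there are $C_1,C_2,m_0$ with this property. For $m\ge m_0$, any head $F$ of depth $l$ and size $(m,B)$, and any law of $u$ with coordinates in $[-1,1]$, there is a head $F'$ of depth $l$ and size $(C_1m,C_2)$ that reads at most $\delta m$ coordinates and satisfies $\mathbb E|F'(u)-F(u)|^2\le\varepsilon^2$.

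Pad all dimensions to $m$ with zero weights. Then $v^l$ is the value of a fixed seedless program, with masks equal to $1$ and with $B$ appearing as a scalar coefficient. Theorem 1 gives a program $\widehat X$ of cost at most $\delta/3$ with $\|\mathbb E\widehat X-v^l\|_*\le\varepsilon/(5B)$.

Let $K$ be its Lipschitz constant in the seeds. Applying the variance bound in (4) to each row of $Q$ gives, for every $u$,

$$\mathbb E_g|Q\widehat X-F(u)|^2\le\frac{\varepsilon^2}{25}+\frac{B^2K^2}{m}.$$

For large $m$ this is at most $\varepsilon^2/12$. Apply Markov's inequality to the error averaged over $u$, and to the number of coordinates read. With probability at least $1/3$, the mean squared error is at most $\varepsilon^2/4$ and at most $\delta m$ coordinates are read. Fix such seeds. Each leaf is now a bounded diagonal matrix applied to $u$.

It remains to replace the nonlinearities of $\widehat X$ by $s$-units. Let $N$ be their number. If $N=0$ we are done. Otherwise, let $\Lambda\ge1$ bound the Lipschitz constant of the top vector as a function of any one node's value. Both $N$ and $\Lambda$ depend only on the program. Put $\gamma=\varepsilon/(2BN\Lambda)$.

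Treat the nodes in order of increasing depth. At a node $\phi(Z_1,\dots,Z_k)$, let $\mu$ be the law of $(Z_{1,J},\dots,Z_{k,J})$ for random $u$ and a uniform coordinate $J$. Replace $\phi$ by a $\gamma$-approximation in $L^2(\mu)$ from the list in Step 1. The second moment of $\mu$ has a uniform bound, since all earlier replacements came from finite lists.

The ancestors of this node are still unchanged, so the output moves by at most $B\Lambda\gamma$ in $L^2$. The total movement is at most $\varepsilon/2$.

Each node has become a bounded number of blocks of $m$ units. Absorb the coefficients $c_i$ into the next weight matrix or the readout. Every weight matrix now has boundedly many blocks, each of bounded operator norm. The biases have norm $O(\sqrt m)$, and the readout has Frobenius norm $O(1/\sqrt m)$. This proves the claim.

**Step 3: Bounded activations.** Take $s=\sigma$ and treat layers $1,\dots,L$ in order. Before layer $i$ is treated, the earlier layers have at most $\delta m$ units each. The part of the network above layer $i$ is a head of size $(a_im,B_i)$, where $a_i\ge1$ and $B_i$ depend only on $L,B,\varepsilon,\delta$.

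Apply the claim to this head, with error $\varepsilon/L$ and rate $\delta/a_i$. Take $u$ to be the current output of layer $i$ under $\mathcal D$. Then delete the units of layer $i$ that are not read.

At most $\delta m$ units remain in that layer. Earlier layers are unchanged, and later layers grow by a constant factor. Deleting units does not increase norms. After $L$ rounds we have the required network.

**Step 4: ReLU.** Replace $\sigma$ by $\sigma_R(t)=\sigma(t)-\sigma(t-R)$. In this step, $\|\cdot\|_2$ averages over $x\sim\mathcal D$ and over coordinates.

By (2), clipping $h^l$ at $R$ changes it by at most $B^2/R$ in $\|\cdot\|_2$. The layer errors thus satisfy $e_1\le B^2/R$ and $e_{l+1}\le Be_l+B^2/R$. The output error is at most $LB^{L+2}/R$. Choose $R$ to make this $\varepsilon/2$.

The clipped network is a network with activation $s=\sigma_R/R$ that satisfies (1) with bound $BR$. Apply Step 3 with this $s$, error $\varepsilon/2$ and rate $\delta/2$. Finally, write each $s$-unit as a combination of two ReLU units. ∎

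### A.5 Derivation of Theorem 3

Choose $\delta\in(0,1)$ with $LB^{L+1}\delta^{1/4}\le\varepsilon$, and let $J=\{1,\dots,\lfloor\delta m\rfloor\}$. By Theorem 2, a network $\theta^\sharp$ of width at most $|J|$ approximates $f_{\theta^*}$ within $\varepsilon$. Place it on the units $J$ of every layer and set all other parameters to zero. Call the result $\theta^\circ$.

For $\theta\in\Theta_B$, follow these four segments, each for time $1/4$.

**Segment 1.** Scale the columns $J$ of $W_2,\dots,W_L,Q$ linearly to zero. By Cauchy–Schwarz and (2),

$$\frac1m\sum_{j\in J}\mathbb E(h_j^l)^2\le B^2\sqrt\delta .$$

At any time on this segment, let $e_l$ be the normalized $L^2$ distance between the current and original activations of layer $l$. Then $e_1=0$ and $e_{l+1}\le B(e_l+B\delta^{1/4})$. The output moves by at most

$$B(e_L+B\delta^{1/4})\le LB^{L+1}\delta^{1/4}\le\varepsilon .$$

**Segment 2.** Move the rows $J$ of every $(W_l,b_l)$ to their values in $\theta^\circ$. The units in $J$ feed neither the other units nor the readout, so the function stays constant. At the end, these units read only the input or the units $J$ of the preceding layer. They compute the hidden layers of $\theta^\sharp$.

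**Segment 3.** Move $Q$ to its value in $\theta^\circ$. The function moves linearly from one within $\varepsilon$ of $f_\theta$ to $f_{\theta^\sharp}$, which is within $\varepsilon$ of $f_{\theta^*}$.

**Segment 4.** Move the remaining rows of every $(W_l,b_l)$ to zero. The function remains $f_{\theta^\sharp}$, and the path ends at $\theta^\circ$.

The vertices of the path are affine functions of $\theta$, so $H$ is continuous. At each vertex, every matrix or bias is a sum of submatrices of its counterparts in $\theta$ and $\theta^\circ$, padded with zeros. This gives the norm bound along the whole path. Property 3 holds with $\lambda(t)=\min\{1,\max\{0,4t-2\}\}$. ∎

### A.6 Proof of Corollary 3.1

In either case, $\mathcal R$ is a convex functional of $f_\theta$ and is 1-Lipschitz for $\|\cdot\|_{\mathcal D}$. Theorem 3 therefore gives

$$\mathcal R(H(\theta,t))\le(1-\lambda(t))\mathcal R(\theta)+\lambda(t)\mathcal R(\theta^*)+\varepsilon .$$

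For (a), take $\theta^*=\theta'$, follow $H(\theta,\cdot)$, and then follow $H(\theta',\cdot)$ backwards. For (b), take $\theta^*$ in the given sublevel set and restrict $H$ to that set. ∎

### A.7 Derivation of Theorem 4

Let $n$ be a power of two, $N=n^2$ and $m=2N$. Let $M$ be an $n\times n$ Hadamard matrix. Let $\mathcal D$ be uniform on the $N$ points $x_{ab}=(e_a,e_b)\in\mathbb R^{2n}$.

For each pair $(i,j)$, use two first-layer units that take the values $\sigma(\pm(M_{ia}+M_{jb}))$ at $x_{ab}$. Their sum minus one is $M_{ia}M_{jb}$. These numbers form pairwise orthogonal vectors $v_{ab}\in\{\pm1\}^N$.

Given $y\in\{0,1\}^N$, let $\Pi$ be the orthogonal projection onto the span of $\{v_{ab}:y_{ab}=1\}$. Let the second layer compute $\sigma(\pm\Pi v_{ab})$, and give every unit readout weight $1/N$. The output is $\|\Pi v_{ab}\|_{\ell^1}/N=y_{ab}$.

Here $\|W_2\|_{\rm op}\le2$, $|b_2|\le\sqrt m$ and $\|Q\|_F=2/\sqrt m$, and all activations are at most $2$. So $\Theta_2$ realizes every labeling $y$.

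Suppose that each labeling has a $1/4$-approximation of width $k\le n$. Thresholding the approximation at $1/2$ recovers $y$ on at least $3N/4$ points. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements, so the thresholded networks realize at least $2^{0.18N}$ patterns. By Sauer's lemma, their VC dimension is $\Omega(N)$.

ReLU networks of fixed depth with $p$ parameters have VC dimension $O(p\log p)$ [20]. Here $p=O(kn)$, so $k=\Omega(n/\log n)=\Omega(\sqrt m/\log m)$. Hence some labeling requires this width. ∎
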